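\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\bi}{\mathbf i}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\aco}{\operatorname{aco}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Near-optimal balanced truncation for parabolic bilinear systems with non-zero initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stable bilinear systems with non-zero initial states and controls of bounded energy. The systems are parabolic: the semigroup is analytic, and the coefficients satisfy smoothing estimates that allow boundary control. We introduce multiscale Gramians and prove that the associated balanced truncation is nearly optimal. If some time-invariant model of order $r$ that is affine in its state has worst-case $L^2$-output error at most $E\in(0,1]$, then balanced truncation of the same order, with suitable parameters, has an a priori error bound of at most $cE^{1-\varepsilon}$. Here $\varepsilon\in(0,1)$ is arbitrary. The constant $c$ depends on $\varepsilon$, the energy bound, the parabolicity constants and the numbers of inputs, outputs and initial directions. It does not depend on $r$, the state dimension or the stiffness. The usual Lyapunov Gramians do not have this property, however they are scaled. Our result holds uniformly in the mesh width for the standard boundary controlled heat transfer model. The efficient computation of the new Gramians is not addressed.
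\end{abstract}

\section{Introduction}

The subject of this paper is model order reduction (MOR) for
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^m N_ix(t)u_i(t),\qquad x(0)=X_0v_0,\qquad y(t)=Cx(t),
\end{equation}
where $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$, $X_0\in\R^{n\times q}$, $C\in\R^{p\times n}$ and $A$ is Hurwitz. By a \emph{model of order $r$} we mean any system
\begin{equation}\label{rom}
\dot{\tilde x}=\tilde A(u)\tilde x+\tilde b(u),\qquad \tilde x(0)=\tilde x_0(v_0)\in\R^r,\qquad \tilde y=\tilde C(u)\tilde x+\tilde d(u),
\end{equation}
whose coefficients are continuous functions of the current value $u(t)$ and whose initial map $\tilde x_0$ is arbitrary. No stability and no bound on the coefficients is required. We fix $R>0$ and define the \emph{error} of \eqref{rom} as
\[
\sup\big\{\|y-\tilde y\|_{L^2(0,\infty)}:\ u\text{ piecewise continuous},\ \|u\|_{L^2}\le R,\ \|v_0\|_2\le1\big\}.
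\]
The infimum of the errors of all models of order $r$ is denoted by $E_r$.

For linear systems with $X_0=0$, balanced truncation (BT) is justified by two facts. Its error is at most $2R\sum_{j>r}\sigma_j$, where $\sigma_j$ are the Hankel singular values (HSVs), and no linear model of order $r$ has an error below $R\sigma_{r+1}$ \citep{enns,glover}. For bilinear systems, BT is usually based on the \emph{Lyapunov Gramians}, which solve
\begin{equation}\label{lyap}
\begin{aligned}
AP_0+P_0A^\top+\gamma^{-2}\textstyle\sum_i N_iP_0N_i^\top&=-X_0X_0^\top\quad(\text{or }-BB^\top),\\
A^\top Q_0+Q_0A+\gamma^{-2}\textstyle\sum_i N_i^\top Q_0N_i&=-C^\top C,
\end{aligned}
\end{equation}
see \citet{albaiyat} and \citet{bennerdamm}. The scaling $\gamma>0$ has to ensure the mean square stability condition
\begin{equation}\label{ms}
A\otimes I+I\otimes A+\gamma^{-2}\textstyle\sum_i N_i\otimes N_i\quad\text{is Hurwitz}.
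\end{equation}
Error estimates for these Gramians are given by \citet{becker} and \citet{red21}. \citet{red18,red20} obtained a priori $L^2$-bounds by replacing $P_0$ with the solution of a matrix inequality, the type II Gramian.

Non-zero initial states were treated by \citet{hra}, \citet{bgm} and \citet{sv} for linear systems, and by \citet{red24} for stochastic ones. Our starting point is the work of \citet{source}. They split \eqref{sys} into a homogeneous and an inhomogeneous part, reduce each by BT or singular perturbation approximation (SPA), and bound the total error. Their reduced systems are of the form \eqref{rom}. They show that small eigenvalues of the Gramians belong to unimportant directions, and they leave the choice of $\gamma$ open.

These results for bilinear systems are upper bounds. They do not tell whether the retained states are needed, and we know of no published result that compares bilinear BT with $E_r$. Since \eqref{sys} typically comes from a partial differential equation, such a comparison should not depend on $n$, $\|A\|$ or $\|N_i\|$. We prove the following for the parabolic systems of Definition \ref{parabolic}.
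\begin{itemize}
\item There are explicit Gramians, depending on a scaling $\gamma$ and an exponent $\eta$, for which BT gives a single bilinear model with an a priori error bound $\mathcal B_r(\gamma)$. For every $\varepsilon\in(0,1)$ and a suitable $\eta$,
\[
E_r\ \le\ \inf_\gamma\mathcal B_r(\gamma)\ \le\ c\,E_r^{1-\varepsilon}\qquad\text{for all }r,
\]
where $c$ depends only on $\varepsilon,R,m,p,q$ and the parabolicity constants (Theorem \ref{main}).
\item The Lyapunov Gramians admit no such estimate. For every $r\ge2$ there are systems with fixed parabolicity constants and arbitrarily small $E_2$ for which BT and SPA of order $r$ have an error of at least $R/4$, for every $\gamma$ (Theorem \ref{failure}).
\item The heat transfer model of \citet{source} is parabolic uniformly in the mesh width, although \eqref{ms} forces $\gamma^2$ to grow at least like $\log n$ (Proposition \ref{heat}).
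\end{itemize}

The Gramians \eqref{lyap} measure the response to white noise, which excites fast time scales at all times. A control of finite energy cannot do that. We therefore weight each Volterra kernel by what short pulses of bounded total energy can reveal of it, and show that these weights still give the dissipation inequalities needed for BT.

The construction uses square function norms, a standard tool for analytic semigroups \citep{mcintosh,lemerdy}. Quadratic Lyapunov functions for linear analytic systems are studied by \citet{miro}, and stability of bilinear systems with unbounded control operators by \citet{hosfeld}. Measuring Volterra kernels by pulses goes back to \citet{schetzen}. We make no claim about competitors that are time-varying or nonlinear in the state. Our constants may be large, and we report no numerical experiments.

Section \ref{sec2} introduces the class of systems. Section \ref{sec3} defines the Gramians and shows that they characterize the dominant subspaces from both sides. Section \ref{sec4} contains the error analysis and Section \ref{sec5} the examples. The longer proofs are in the appendix.

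\section{Parabolic systems and their kernels}\label{sec2}

Let $S_\vartheta=\{z\in\C\setminus\{0\}:|\arg z|\le\vartheta\}$ and $\ell(z,z')=\max\{|z/z'|,|z'/z|\}$. Inputs, outputs and $v_0$ are measured in the Euclidean norm $\|\cdot\|_2$, and states in a seminorm $\|\cdot\|$. Operator norms are understood accordingly.

\begin{defn}\label{parabolic}
Let $M\ge1$, $\delta\in(0,\frac14]$ and $\vartheta\in(0,\frac\pi4]$. System \eqref{sys} is $(M,\delta,\vartheta)$-parabolic if there is a seminorm on $\C^n$ with $\|\bar x\|=\|x\|$ such that, for all $z,z'\in S_\vartheta$ and all $i$,
\begin{align}
\|\e^{Az}\|,\ \|X_0\|&\le M,\label{pa}\\
|z|^{1/2}\|\e^{Az}B\|,\ \ |z|^{1/2}\|C\e^{Az}\|,\ \ |z|\,\|A\e^{Az}X_0\|&\le M\ell(1,z)^{-\delta},\label{pb}\\
\min\{|z|,|z'|\}^{1/2}\,\|\e^{Az}N_i\e^{Az'}\|&\le M\ell(z,z')^{-\delta}.\label{pc}
\end{align}
\end{defn}

Every system with a Hurwitz matrix $A$ is parabolic with some constants. What matters is that they can be chosen uniformly for families of discretizations. For example, let $A=A^\top\le-I$. Then $\|(-A)^s\e^{Az}\|_2\le c_s|z|^{-s}\e^{-\re z/2}$ on $S_{\pi/4}$ for $s\ge0$. Hence, $M$ can be chosen to depend only on $\delta$ and the Euclidean norms of
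\[
(-A)^{-1/4}N_i(-A)^{-1/4},\qquad(-A)^{-1/4}B,\qquad C(-A)^{-1/4},\qquad(-A)^\delta X_0 .
\]

We may pass to a minimal realization. To do so, restrict \eqref{sys} to the smallest subspace that is invariant under $A,N_1,\dots,N_m$ and contains the ranges of $B$ and $X_0$. Then factor out the largest invariant subspace contained in $\ker C$. The output is unchanged, and \eqref{pa}--\eqref{pc} hold for the quotient seminorm. Letting $z,z'\to0$, we see that the null space of this seminorm is invariant and contained in $\ker C$, so it is trivial.

In Sections \ref{sec2}--\ref{sec4} we therefore assume that \eqref{sys} is minimal and $(M,\delta,\vartheta)$-parabolic with respect to a norm. The dual norm is $\|\xi\|_*=\sup_{\|x\|\le1}|\xi^\top x|$. For real $\xi$ it suffices to take real $x$ here. The letter $c$ denotes positive constants that may change from line to line. They depend only on $M,\delta,\vartheta,m,p,q,R$ and on the auxiliary parameters $\eta,\theta,\beta,\varepsilon$ below.

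For $\upsilon\in\C^m$ we put $A_\upsilon=A+\sum_i\upsilon_iN_i$. The fundamental solution is given by $\dot\Phi_u=A_{u(t)}\Phi_u$, $\Phi_u(0)=I$. Time scales are separated by
\begin{equation}\label{psi}
\psi(z)=-zA\e^{Az},\qquad\text{for which}\qquad\int_s^\infty\psi(t)\frac{dt}t=\e^{As},\quad s\ge0 .
\end{equation}
Given a word $\bi=(i_1,\dots,i_k)\in\{1,\dots,m\}^k$ of length $k\ge0$ and $\tau=(\tau_0,\dots,\tau_k)\in(0,\infty)^{k+1}$, let
\[
w(\tau)=\prod_{l=1}^k\min\{\tau_{l-1},\tau_l\}^{1/2},\qquad
\Lambda(\tau)=\ell(1,\tau_0)\prod_{l=1}^k\ell(\tau_{l-1},\tau_l),\qquad
d^\times\tau=\prod_{l=0}^k\frac{d\tau_l}{\tau_l},
\]
and define the kernels
\begin{align*}
K_\bi(\tau)&=w(\tau)\,\psi(\tau_k)N_{i_k}\cdots\psi(\tau_1)N_{i_1}\psi(\tau_0)\,\big[\tau_0^{1/2}B,\ X_0\big],\\
L_\bi(\tau)&=w(\tau)\,\tau_0^{1/2}\,C\psi(\tau_0)N_{i_1}\psi(\tau_1)\cdots N_{i_k}\psi(\tau_k).
\end{align*}
We write $K_\bi^0$ and $L_\bi^0$ for the same expressions with each $\psi(\tau_l)$ replaced by $\e^{A\tau_l}$. For complex arguments, the scalars $w$, $\Lambda$ and $\tau_0^{1/2}$ are evaluated at the moduli.

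\begin{lem}\label{size}
For $z\in S_{\vartheta/2}^{k+1}$ we have
\[
\|K_\bi(z)\|+\|L_\bi(z)\|\le c^{k+1}\Lambda(z)^{-\delta},\qquad\|K^0_\bi(z)\|+\|L^0_\bi(z)\|\le c^{k+1}.
\]
\end{lem}
\begin{proof}
Cauchy's estimate and \eqref{pa} give $\|\psi(z)\|\le c$ on $S_{\vartheta/2}$. Write $\psi(z_l)=3\e^{Az_l/3}\psi(z_l/3)\e^{Az_l/3}$, where the factors commute. Apply \eqref{pc} to each $N_{i_l}$ together with its two neighbouring exponentials. Apply \eqref{pb} to $\e^{Az_0/3}B$, $C\e^{Az_0/3}$ or $\psi(z_0/3)X_0$. The remaining factors are bounded, which proves the first claim. For the second, use $\e^{Az_l}=\e^{Az_l/2}\e^{Az_l/2}$ and $\|X_0\|\le M$.
\end{proof}

\section{Multiscale Gramians and dominant subspaces}\label{sec3}

\subsection{The Gramians and their dissipation inequalities}

\begin{defn}\label{gram}
Let $\eta\in(0,\delta/4]$, $\gamma>0$ and $b=16/(\eta\gamma^2)$. The multiscale Gramians are
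\[
P=\frac8\eta\sum_\bi b^k\int K_\bi(\tau)K_\bi(\tau)^\top\Lambda(\tau)^\eta\,d^\times\tau,\qquad
Q=\frac8\eta\sum_\bi b^k\int L_\bi(\tau)^\top L_\bi(\tau)\Lambda(\tau)^\eta\,d^\times\tau,
\]
where the sums run over all words and $k$ is the length of $\bi$.
\end{defn}

It is convenient to view $P$ and $Q$ as covariance matrices. We have
\begin{equation}\label{ellint}
\int_0^\infty\ell(s,t)^{-\eta}\frac{dt}t=\frac2\eta\qquad\text{for all }s>0 .
\end{equation}
Hence, $d\pi=2^{-k-1}m^{-k}(m+q)^{-1}(\eta/2)^{k+1}\Lambda^{-\eta}d^\times\tau$ is a probability measure on the triples $(\bi,\tau,j)$, where $j\in\{1,\dots,m+q\}$. Define $\pi'$ in the same way with $p$ in place of $m+q$. Then
\begin{equation}\label{cov}
P=\int\kappa\kappa^\top d\pi,\qquad Q=\int\lambda\lambda^\top d\pi',
\end{equation}
where
\[
\kappa=\frac{\sqrt{32(m+q)}}\eta\Big(\frac{8\sqrt m}{\eta\gamma}\Big)^k\Lambda^\eta K_\bi e_j,\qquad
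\lambda=\frac{\sqrt{32p}}\eta\Big(\frac{8\sqrt m}{\eta\gamma}\Big)^k\Lambda^\eta L_\bi^\top e_j .
\]
By Lemma \ref{size}, both $\|\kappa\|$ and $\|\lambda\|_*$ are at most $c(c/\gamma)^k$. So there is a threshold $\gamma_0$, with the same dependencies as $c$, such that the Gramians exist for $\gamma\ge\gamma_0$ and
\begin{equation}\label{bounded}
\|\kappa\|\le c,\qquad\|\lambda\|_*\le c,\qquad\xi^\top P\xi\le c\|\xi\|_*^2,\qquad x^\top Qx\le c\|x\|^2\qquad(\xi,x\in\R^n).
\end{equation}
If $x^\top Qx=0$, then all $L_\bi(\tau)x$ vanish. By \eqref{psi} so do all $L^0_\bi(\tau)x$, and minimality gives $x=0$. Thus $Q>0$, and likewise $P>0$.

\begin{remark}
Collecting the terms with $\tau_k=t$ gives $Q=\int_0^\infty Z(t)\,dt/t$, where $Z$ solves the linear equation
\[
Z(t)=\psi(t)^\top\Big[\frac8\eta\,t\,\ell(1,t)^\eta C^\top C+b\sum_{i=1}^m N_i^\top\int_0^\infty\min\{s,t\}\,\ell(s,t)^\eta Z(s)\frac{ds}s\,N_i\Big]\psi(t).
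\]
This equation takes the place of \eqref{lyap}. In the corresponding series for $Q_0$, each $N_{i_l}$ carries the weight $\tau_l$. Here it carries the shorter of the two adjacent time scales.
\end{remark}

The next theorem shows that these weights are still large enough to control the dynamics. We write $^*$ for the conjugate transpose.

\begin{thm}\label{dissip}
Whenever the series in Definition \ref{gram} converge, we have $X_0X_0^\top\le P$ and, for all $\upsilon\in\C^m$,
\begin{equation}\label{ineq}
A_\upsilon P+PA_\upsilon^*+BB^\top<\gamma^2\|\upsilon\|_2^2P,\qquad
A_\upsilon^*Q+QA_\upsilon+C^\top C<\gamma^2\|\upsilon\|_2^2Q .
\end{equation}
\end{thm}
\begin{proof}
Let $0\ne x\in\C^n$. With $d\mu=\frac8\eta b^k\Lambda^\eta d^\times\tau$, put
\[
V=x^*Qx=\sum_\bi\int\|L_\bi x\|_2^2\,d\mu,\qquad D=\sum_\bi\int\tau_k^{-1}\|L_\bi x\|_2^2\,d\mu>0 .
\]

\emph{Drift.} Fix $\bi$, a row of $L_\bi$ and $\tau_0,\dots,\tau_{k-1}$. The integral over $t=\tau_k$ in $V$ has the form $\int_0^\infty|g(t)|^2W(t)\,dt$. Here, $g(t)$ is a fixed row vector times $A\e^{At}x$, and
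\[
W(t)=t\min\{\tau_{k-1},t\}\,\ell(\tau_{k-1},t)^\eta\quad(k\ge1),\qquad W(t)=t^2\ell(1,t)^\eta\quad(k=0).
\]
In both cases $W(0)=0$ and $tW'\ge(1-\eta)W\ge\frac78W$. Replacing $x$ by $Ax$ turns $g$ into $g'$, and $2\re\int\bar gg'W=-\int|g|^2W'$. We sum and integrate over the remaining variables. The left side converges absolutely by the Cauchy--Schwarz inequality. Therefore, $D<\infty$ and
\begin{equation}\label{d1}
2\re(x^*QAx)\le-\tfrac78D .
\end{equation}

\emph{Output.} By \eqref{psi}, $Cx=\int_0^\infty t^{-1/2}L_\emptyset(t)x\,dt/t$. The Cauchy--Schwarz inequality and \eqref{ellint} give
\begin{equation}\label{d2}
\|Cx\|_2^2\le\tfrac14D .
\end{equation}

\emph{Bilinear term.} Again by \eqref{psi},
\[
L_\bi(\tau)N_ix=\int_0^\infty\min\{\tau_k,t\}^{-1/2}L_{(\bi,i)}(\tau,t)x\,\frac{dt}t .
\]
Consequently,
\[
\Big|\sum_i\upsilon_i\,x^*QN_ix\Big|\le\sum_{\bi,i}\iint|\upsilon_i|\,\|L_\bi(\tau)x\|_2\,\|L_{(\bi,i)}(\tau,t)x\|_2\,\big(\tau_k^{-1/2}+t^{-1/2}\big)\frac{dt}t\,d\mu(\tau).
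\]
We treat the two summands separately by the Cauchy--Schwarz inequality. Attach $\ell(\tau_k,t)^{-\eta/2}$ to the factor $|\upsilon_i|\|L_\bi x\|_2$ and $\ell(\tau_k,t)^{\eta/2}$ to the factor $\|L_{(\bi,i)}x\|_2$. In the first summand $\tau_k^{-1/2}$ goes with the former factor, and in the second $t^{-1/2}$ goes with the latter. Using \eqref{ellint} and $\ell(\tau_k,t)^\eta\frac{dt}t\,d\mu(\tau)=b^{-1}d\mu(\tau,t)$, we obtain the bounds
\[
\|\upsilon\|_2\,(2D/\eta)^{1/2}(V/b)^{1/2}\qquad\text{and}\qquad\|\upsilon\|_2\,(2V/\eta)^{1/2}(D/b)^{1/2}.
\]
Each equals $\gamma\|\upsilon\|_2(DV/8)^{1/2}$. Hence,
\begin{equation}\label{d3}
2\Big|\sum_i\upsilon_i\,x^*QN_ix\Big|\le\gamma\|\upsilon\|_2\sqrt{2DV}\le\tfrac12D+\gamma^2\|\upsilon\|_2^2V .
\end{equation}
Adding \eqref{d1}--\eqref{d3} proves the inequality for $Q$.

The same proof applies to $K_\bi^\top$, $A^\top$, $N_i^\top$ and $B^\top$. The only new case is $k=0$ for the rows belonging to $X_0$. There $W(t)=t\,\ell(1,t)^\eta$, which also satisfies $W(0)=0$ and $tW'\ge(1-\eta)W$. Finally, $X_0^\top\xi=\int_0^\infty X_0^\top\psi(t)^\top\xi\,dt/t$ and \eqref{ellint} give $\|X_0^\top\xi\|_2^2\le\frac14\xi^\top P\xi$.
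\end{proof}

\subsection{Two-sided characterization of the dominant subspaces}

Along solutions of \eqref{sys}, inequality \eqref{ineq} yields $\frac d{dt}x^*P^{-1}x\le\|u\|_2^2(1+\gamma^2x^*P^{-1}x)$. Along $x=\Phi_ux(0)$ it yields $\frac d{dt}x^*Qx\le\gamma^2\|u\|_2^2\,x^*Qx-\|Cx\|_2^2$. Moreover, $X_0^\top P^{-1}X_0\le I$. By Gronwall's lemma, we have for $\xi,x\in\R^n$ and all controls in $L^2$, including complex ones,
\begin{equation}\label{energy}
\begin{aligned}
|\xi^\top x(t)|^2&\le\xi^\top P\xi\,\big(\|v_0\|_2^2+\|u\|_{L^2}^2\big)\exp\{\gamma^2\|u\|_{L^2}^2\},\\
\|C\Phi_ux\|_{L^2}^2&\le x^\top Qx\,\exp\{\gamma^2\|u\|_{L^2}^2\}.
\end{aligned}
\end{equation}
So directions in which a Gramian is small are unimportant. We now prove a converse.

Let $\mathcal R$ be the set of states $x(T)$, $T\ge0$, of \eqref{sys} with $\|v_0\|_2\le1$ and $\|u\|_{L^2}\le R/2$. Let $\mathcal O$ be the set of vectors $\xi$ given by
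\[
\xi^\top x=\int_0^\infty f(t)^\top C\Phi_u(t)x\,dt,\qquad\|f\|_{L^2}\le1,\quad\|u\|_{L^2}\le R/2 .
\]
Here, $u$ and $f$ are real, piecewise continuous and compactly supported. The quantities
\[
\rho_-(\xi)=\sup_{x\in\mathcal R}|\xi^\top x|,\qquad\rho_+(x)=\sup_{\xi\in\mathcal O}|\xi^\top x|
\]
measure how strongly a direction can actually be reached or observed. They dominate the kernels in the following sense.

\begin{lem}\label{recover}
Let $\theta\in(0,1)$ and let $\xi,x\in\R^n$ satisfy $\|\xi\|_*=\|x\|=1$. Then, for all $\bi$ and $\tau$,
\[
\|K_\bi(\tau)^\top\xi\|_2\le c^{k+1}(k+1)^{k/2}\rho_-(\xi)^\theta,\qquad
\|L_\bi(\tau)x\|_2\le c^{k+1}(k+1)^{k/2}\rho_+(x)^\theta .
\]
\end{lem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{prop}\label{converse}
Let $\theta=1-2\eta/\delta$, $\beta>0$ and $\gamma\ge\gamma_0$. For $\xi,x\in\R^n$ with $\|\xi\|_*=\|x\|=1$, all values of $\kappa$ and $\lambda$ satisfy
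\[
|\xi^\top\kappa|\le c\big(\rho_-(\xi)^\theta+\e^{-\beta\gamma^2}\big),\qquad|\lambda^\top x|\le c\big(\rho_+(x)^\theta+\e^{-\beta\gamma^2}\big).
\]
By \eqref{cov}, the same bounds hold for $(\xi^\top P\xi)^{1/2}$ and $(x^\top Qx)^{1/2}$, respectively.
\end{prop}
\begin{proof}
Use Lemma \ref{recover} with the exponent $\theta/(1-\eta/\delta)<1$. Take the geometric mean of that bound and the one in Lemma \ref{size}, with weights $1-\eta/\delta$ and $\eta/\delta$. This gives $\Lambda^\eta\|K_\bi^\top\xi\|_2\le c^{k+1}(k+1)^{k/2}\rho_-(\xi)^\theta$. Together with Lemma \ref{size}, we find a constant $c_1$ such that
\[
|\xi^\top\kappa|\le c_1(c_1/\gamma)^k\min\big\{1,\,(k+1)^{k/2}\rho_-(\xi)^\theta\big\}.
\]
If $\gamma\le c_1$, the claim follows from \eqref{bounded}. Let $\gamma>c_1$. For $k+1\le(\gamma/c_1)^2$, the right side is at most $c_1\rho_-(\xi)^\theta$. For larger $k$, it is at most $c_1(c_1/\gamma)^{(\gamma/c_1)^2-1}\le c\,\e^{-\beta\gamma^2}$. The proof for $\lambda$ is identical.
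\end{proof}

\section{Model order reduction with the multiscale Gramians}\label{sec4}

\subsection{Balancing and an a priori error bound}

Since $P,Q>0$, there are coordinates in which $P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. The HSVs $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$, and we set $\sigma_j=0$ for $j>n$. BT of order $r$ keeps the first $r$ of these coordinates in $A$, $N_i$, $B$, $X_0$ and $C$. The result is a single system of the form \eqref{sys}.

The following bound comes from a known argument for parameter-varying and time-varying systems \citep{wood,sandberg}, a version of which \citet{red18,red20} used for type II Gramians. We give the proof because the initial state has to be included.

\begin{prop}\label{upper}
Suppose that the multiscale Gramians exist. Then the truncated system has a Hurwitz drift matrix, and its output satisfies, for all $u\in L^2$ and $v_0$,
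\[
\|y-\tilde y\|_{L^2}\le2\Big(\sum_{j>r}\sigma_j\Big)\big(\|v_0\|_2^2+\|u\|_{L^2}^2\big)^{1/2}\exp\big\{\tfrac12\gamma^2\|u\|_{L^2}^2\big\}.
\]
In particular, its error is at most
\[
\mathcal B_r(\gamma):=2\sqrt{1+R^2}\;\e^{\gamma^2R^2/2}\sum_{j>r}\sigma_j .
\]
\end{prop}
\begin{proof}
As $\Sigma$ is diagonal, every truncation inherits the three inequalities of Theorem \ref{dissip}. The case $\upsilon=0$ gives the Hurwitz property. By the triangle inequality, it suffices to remove the last state only.

Append a zero to the reduced state $\tilde x$, and put $x_\pm=x\pm\tilde x$ and $\zeta=e_n^\top(A_u\tilde x+Bu)$. Then
\[
\dot x_-=A_ux_-+\zeta e_n,\qquad\dot x_+=A_ux_++2Bu-\zeta e_n .
\]
Let $V=x_-^\top\Sigma x_-+\sigma_n^2x_+^\top\Sigma^{-1}x_+$. The vectors $x_\pm$ have the same last component, so the terms with $\zeta$ cancel in $\dot V$. By \eqref{ineq} and completion of a square,
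\[
\dot V\le\gamma^2\|u\|_2^2V-\|y-\tilde y\|_2^2+4\sigma_n^2\|u\|_2^2 .
\]
At $t=0$ we have $V=2\sigma_nx_n^2+4\sigma_n^2\sum_{j<n}x_j^2/\sigma_j\le4\sigma_n^2x^\top\Sigma^{-1}x\le4\sigma_n^2\|v_0\|_2^2$. Multiplying the differential inequality by $\exp\{-\gamma^2\int_0^t\|u\|_2^2\}$ and integrating proves the claim.
\end{proof}

\subsection{Hankel singular values and the best model}

Two estimates connect $\mathcal B_r$ with $E_r$. The first reduces the sum of the neglected HSVs to its leading term. For linear analytic systems, decay of this kind was shown by \citet{opmeer}.

\begin{prop}\label{schatten}
For $\varepsilon\in(0,1]$ there is $\gamma_1\ge\gamma_0$, with the same dependencies as $c$, such that $\sum_j\sigma_j^\varepsilon\le c$ for all $\gamma\ge\gamma_1$.
\end{prop}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The second replaces the lower bound of the linear theory.

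\begin{prop}\label{lower}
Suppose that a model \eqref{rom} of order $r$ has an error of at most $E\in(0,1]$. Let $\beta>0$, $\gamma\ge\gamma_0$ and $\e^{-\beta\gamma^2}\le E$. Then $\sigma_{r+1}\le cE^{1-4\eta/\delta}$.
\end{prop}
\begin{proof}
\emph{Step 1.} Let $\aco$ denote the absolutely convex hull. We claim that there are maps $x\mapsto\hat x\in\R^r$ on $\aco\mathcal R$ and $\xi\mapsto\hat\xi\in\R^r$ on $\aco\mathcal O$ with
\begin{equation}\label{factor}
|\xi^\top x-\hat\xi^\top\hat x|\le2E .
\end{equation}
Choose generating data $(T,u^-,v_0)$ for each $x\in\mathcal R$ and $(u^+,f)$ for each $\xi\in\mathcal O$. We compare two experiments. The first starts from $v_0$ and uses $u^-$ on $[0,T)$, followed by $u^+(\cdot-T)$. The second starts from $v_0=0$ and uses $u^+$. Both controls have norm at most $R$.

For \eqref{sys}, the first output at time $T+t$ minus the second at time $t$ equals $C\Phi_{u^+}(t)x$. For \eqref{rom}, the same difference equals $\tilde C(u^+(t))\tilde\Phi_{u^+}(t)\hat x$. Here, $\tilde\Phi$ is the fundamental solution of the model, and $\hat x=\tilde x(T)-\tilde x_0(0)$ depends only on $(T,u^-,v_0)$. Integration against $f$ defines $\hat\xi$ and gives \eqref{factor}. To extend the maps to the hulls, fix for each element one representation as an absolutely convex combination and combine the images in the same way.

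\emph{Step 2.} Let $\theta=1-2\eta/\delta$. We have $\rho^\theta\le E^{\theta-1}\rho+E^\theta$ for $\rho\ge0$, and $E\le E^\theta$. So Proposition \ref{converse} provides a constant $c_2$ with
\[
|\xi^\top\kappa|\le c_2E^{\theta-1}\rho_-(\xi)+c_2E^\theta\|\xi\|_*,\qquad
|\lambda^\top x|\le c_2E^{\theta-1}\rho_+(x)+c_2E^\theta\|x\|
\]
for all $\xi,x\in\R^n$. The first right side is the support function of the sum of $c_2E^{\theta-1}\aco\mathcal R$ and the ball of radius $c_2E^\theta$. By the separation theorem, $\kappa$ lies in the closure of this set. The same reasoning applies to $\lambda$. Hence, there are $x_\kappa\in\aco\mathcal R$ and $\xi_\lambda\in\aco\mathcal O$ with
\[
\|\kappa-c_2E^{\theta-1}x_\kappa\|\le2c_2E^\theta,\qquad\|\lambda-c_2E^{\theta-1}\xi_\lambda\|_*\le2c_2E^\theta .
\]
With \eqref{bounded} and \eqref{factor}, we conclude that
\begin{equation}\label{entry}
\big|\lambda^\top\kappa-c_2^2E^{2\theta-2}\,\hat\xi_\lambda^\top\hat x_\kappa\big|\le cE^\theta+2c_2^2E^{2\theta-1}\le cE^{2\theta-1}.
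\end{equation}

\emph{Step 3.} By \eqref{cov}, $P$ and $Q$ are limits of finite convex combinations $\sum_ja_j\kappa_j\kappa_j^\top$ and $\sum_la'_l\lambda_l\lambda_l^\top$. By continuity of eigenvalues, it suffices to treat such combinations. Their non-zero HSVs are the non-zero singular values of the matrix $\big(\sqrt{a'_la_j}\,\lambda_l^\top\kappa_j\big)_{l,j}$. By \eqref{entry}, its Frobenius distance to a matrix of rank at most $r$ is at most $cE^{2\theta-1}$. Since $2\theta-1=1-4\eta/\delta$, the proof is complete.
\end{proof}

\subsection{Near-optimality and the choice of the scaling}

\begin{thm}\label{main}
Let \eqref{sys} be $(M,\delta,\vartheta)$-parabolic and, without loss of generality, minimal. Let $R>0$, $\varepsilon\in(0,1)$ and $\eta=\varepsilon\delta/12$. There are $c$ and $\gamma_1$, depending only on $M,\delta,\vartheta,m,p,q,R$ and $\varepsilon$, such that the following holds for every $r$.

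If some model \eqref{rom} of order $r$ has an error of at most $E\in(0,1]$, then BT of order $r$ based on the multiscale Gramians with
\begin{equation}\label{rule}
\gamma^2=\gamma_1^2+\frac{2\varepsilon}{3R^2}\log\frac1E
\end{equation}
has an error of at most $\mathcal B_r(\gamma)\le cE^{1-\varepsilon}$. Moreover,
\begin{equation}\label{twosided}
E_r\le\inf_\gamma\mathcal B_r(\gamma)\le c\,E_r^{1-\varepsilon},
\end{equation}
where the infimum is taken over all $\gamma$ for which the Gramians exist.
\end{thm}
\begin{proof}
Take $\gamma_1$ from Proposition \ref{schatten} for the exponent $\varepsilon/3$, and let $\beta=3R^2/(2\varepsilon)$. Then \eqref{rule} gives $\e^{-\beta\gamma^2}\le E$ and $\e^{\gamma^2R^2/2}\le cE^{-\varepsilon/3}$. Proposition \ref{lower} yields $\sigma_{r+1}\le cE^{1-\varepsilon/3}$. Therefore,
\[
\sum_{j>r}\sigma_j\le\sigma_{r+1}^{1-\varepsilon/3}\sum_j\sigma_j^{\varepsilon/3}\le cE^{1-2\varepsilon/3},
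\]
and $\mathcal B_r(\gamma)\le cE^{1-\varepsilon}$. The first inequality in \eqref{twosided} follows from Proposition \ref{upper}. If $E_r<1$, the second follows by letting $E\downarrow E_r$. If $E_r\ge1$, it follows from $\mathcal B_r(\gamma_1)\le c$, which holds by Proposition \ref{schatten}.
\end{proof}

Minimizing $\mathcal B_r(\gamma)$ over $\gamma$ requires only the HSVs. Neither $E_r$ nor the norm in Definition \ref{parabolic} has to be known. \citet{source} suggested on numerical grounds that $\gamma$ be chosen by minimizing an error bound. Estimate \eqref{twosided} justifies this strategy for the multiscale Gramians.

\begin{remark}
Proposition \ref{schatten} gives $\sigma_j\le(c/j)^{1/\varepsilon}$ at $\gamma=\gamma_1$. Hence, $E_r$ decays faster than every power of $r$, uniformly over the $(M,\delta,\vartheta)$-parabolic systems with given $m,p,q$.
\end{remark}

\section{Examples}\label{sec5}

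\subsection{Failure of the Lyapunov Gramians}

Theorem \ref{main} cannot be obtained by rescaling \eqref{lyap}. This is already so for homogeneous systems, where BT and SPA with the pair $(P_0,Q_0)$ are the methods of \citet[Section 4.2]{source}.

\begin{thm}\label{failure}
There is an absolute constant $M$ such that, for all $R,E>0$ and $r\ge2$, there is an $(M,\frac14,\frac\pi4)$-parabolic system with $B=0$, $m=1$ and $p=q=2$ that has the following properties. A bilinear model of order two has an error of at most $E$. For every $\gamma>0$, every BT or SPA model of order at most $r$ based on \eqref{lyap} has an error of at least $R/4$.
\end{thm}
\begin{proof}
Let $J\in\mathbb N$, $\mu\ge1$ and $\mu_j=81^j\mu$ for $j=1,\dots,rJ$. Let $j\mapsto l(j)$ take each value in $\{1,\dots,r\}$ exactly $J$ times. With $v_0=(v_1,v_2)^\top$, consider the states $s\in\R^r$, $f\in\R^{rJ}$ and $g\in\R^2$ given by
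\begin{align*}
\dot s_l&=-(1+l/r)s_l, & s_l(0)&=v_1/\sqrt r,\\
\dot f_j&=-\mu_jf_j+\mu_j^{1/4}s_{l(j)}u, & f_j(0)&=0, & y_1&=\textstyle\sum_j\mu_j^{1/4}f_j,\\
\dot g_1&=-g_1,\quad\dot g_2=-g_2+g_1u, & g(0)&=(v_2,0)^\top, & y_2&=g_2 .
\end{align*}
As the $\mu_j$ grow geometrically, $\sum_j\mu_j^{1/4}\e^{-\mu_jt}\le ct^{-1/4}\e^{-t}$ with an absolute constant. With $t=\re z$ and $t'=\re z'$, it follows that
\[
\|C\e^{Az}\|_2\le ct^{-1/4}\e^{-t/2},\qquad\|\e^{Az}N_1\e^{Az'}\|_2\le c(tt')^{-1/4},\qquad\|A\e^{Az}X_0\|_2\le2\e^{-t}.
\]
So the system is parabolic in the Euclidean norm with an absolute $M$. Moreover, $\|y_1\|_{L^2}\le R\sum_j\mu_j^{-1/2}\le R\mu^{-1/2}$. For large $\mu$, the model that keeps only $g$ has an error of at most $E$.

The matrix in \eqref{ms} is triangular with negative diagonal, so the Gramians \eqref{lyap} exist for all $\gamma$. They are positive definite and block diagonal with respect to $(s,f,g)$. The $g$-block of $P_0Q_0$ is $I/(8\gamma^2)$. The $s$-block $P_s$ of $P_0$ is a Cauchy matrix that depends only on $r$. Let $\varrho>0$ be its smallest eigenvalue.

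The $s$-block of $N_1^\top Q_0N_1$ is $\Pi^\top G\Pi$, where $(\Pi s)_j=s_{l(j)}$ and $G_{jj'}=\sqrt{\mu_j\mu_{j'}}/(\mu_j+\mu_{j'})$. We have $G_{jj}=\frac12$ and $0<G_{jj'}\le9^{-|j-j'|}$, so $G\ge\frac14I$ by diagonal dominance. Since $\Pi^\top\Pi=JI$ and the decay rates of $s$ are at most $2$, the $s$-block of $Q_0$ is at least $JI/(16\gamma^2)$.

Choose $J>2/\varrho$. For every $\gamma$, the matrix $P_0Q_0$ then has at least $r$ eigenvalues above $1/(8\gamma^2)$. The retained balanced basis vectors are eigenvectors for such eigenvalues, so their $g$-components vanish. Collect them in a matrix $\mathcal V$. The reduced output matrix is $C\mathcal V$ for BT, and $CA^{-1}\mathcal V\bar A$ for SPA with reduced drift matrix $\bar A$. As $A$ is diagonal, $\tilde y_2=0$ in both cases. But $u=R\mathbf 1_{[0,1]}$ and $v_0=e_2$ give $y_2(t)=R\e^{-t}$ for $t\ge1$, whence $\|y_2\|_{L^2}\ge R/(\e\sqrt2)>R/4$.
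\end{proof}

\begin{remark}
The type II error bound fails on a variant of this example. Use the above $X_0$ as the input matrix $B$, with $m=2$, $N_2=0$ and zero initial state. Then $E_2\le R^2\mu^{-1/2}$. Every type II Gramian $P_B$ satisfies $AP_B+P_BA^\top+BB^\top\le0$, so $P_B\ge\diag(P_s,0)$. Thus, the $r$th HSV $\sigma_r'$ of the pair $(P_B,Q_0)$ is at least $\sqrt{J\varrho}/(4\gamma)$. For each order below $r$, the worst-case value of the bound of \citet{red20} is at least $2R\sigma'_r\e^{\gamma^2R^2/2}\ge R^2\sqrt{J\varrho}/2$, for all $\gamma$ and $P_B$. This statement concerns the bound, not the actual error.
\end{remark}

\begin{remark}
\citet[Section 4.2]{source} also ask whether SPA based on \eqref{lyap} preserves \eqref{ms} when the retained and the neglected HSVs are distinct, and whether the reduced reachability Gramian always exists. Both answers are negative. For $\gamma=1$ and
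\[
A=\begin{bmatrix}-17/2&-4\\2&-2\end{bmatrix},\quad N_1=\begin{bmatrix}4&1\\0&0\end{bmatrix},\quad X_0=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad C=\sqrt2\begin{bmatrix}1&-1\end{bmatrix},
\]
equations \eqref{lyap} are solved by $P_0=Q_0=\diag(2,1)$, and \eqref{ms} holds because $X_0X_0^\top>0$. SPA of order one has the coefficients $\bar A=-25/2$, $\bar N_1=5$ and $\tilde X_0=1$. Hence, $2\bar A+\bar N_1^2=0$ and the integral defining the reduced Gramian diverges.
\end{remark}

\subsection{A boundary controlled heat transfer model}

The benchmark in \citet{source}, which goes back to \citet{bennerdamm}, is the heat equation on the unit square. One side carries the Dirichlet value $u$, and the opposite side a Robin condition with coefficient $u$. The other two sides are kept at zero. The initial temperature is constant and the output is the mean temperature.

We use finite differences with $n_0\ge2$ points per direction, $h=1/(n_0+1)$ and $n=n_0^2$. Put $A_2=h^{-2}\operatorname{tridiag}(1,-2,1)$, $A_1=A_2+h^{-2}e_{n_0}e_{n_0}^\top$ and
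\[
\mathsf o=h^{1/2}(1,\dots,1)^\top,\qquad\mathsf l=h^{-1/2}e_{n_0},\qquad\mathsf b=h^{-3/2}e_1=-A_1\mathsf o .
\]
After the nodal values are multiplied by $h$, the system has the matrices
\begin{equation}\label{heatsys}
\begin{gathered}
A=A_1\otimes I+I\otimes A_2,\qquad N_1=\mathsf l\mathsf l^\top\otimes I,\qquad B=\mathsf b\otimes\mathsf o,\\
X_0=\mathsf o\otimes\mathsf o,\qquad C=(n_0h)^{-2}X_0^\top .
\end{gathered}
\end{equation}

\begin{prop}\label{heat}
System \eqref{heatsys} is $(M,\frac14,\frac1{24})$-parabolic with $M$ independent of $n$. Condition \eqref{ms} for this system implies $\gamma^2\ge c_0\log n$ with an absolute constant $c_0>0$.
\end{prop}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Under \eqref{ms}, the factor $\e^{\gamma^2R^2/2}$ in the earlier error bounds thus grows at least like $n^{c_0R^2/2}$. In Theorem \ref{main}, both the constant and the scaling \eqref{rule} are independent of the mesh.

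\appendix

\section{Proofs of Section \ref{sec3}}\label{appA}

\subsection{Two facts about holomorphic functions}

\begin{lem}\label{circles}
Let $a>0$, $T>2$ and $\theta=1-\log2/\log T$. Let $f$ be holomorphic on $|s|\le aT$ with $|f|\le H$ there and $|f|\le\rho$ on $[-a,a]$. Then $|f(s)|\le\rho^\theta H^{1-\theta}$ for $|s|\le3a/4$.
\end{lem}
\begin{proof}
Apply Hadamard's three circles theorem to $\zeta\mapsto f(a(\zeta+\zeta^{-1})/2)$ with the radii $1$, $2$ and $T$. The image of $|\zeta|=2$ is an ellipse that encloses the disc $|s|\le3a/4$. The maximum principle gives the claim.
\end{proof}

\begin{lem}\label{legendre}
Let $d\ge1$ and $\theta\in(0,1)$. Let $g$ be holomorphic with $|g|\le H$ on the polydisc $\{s\in\C^d:|s_l|\le2\}$. Suppose that
\[
\Big|\int_{[-1,1]^d}g(s)\prod_lf_l(s_l)\,ds\Big|\le\rho
\]
for all real polynomials $f_l$ of norm one in $L^2(-1,1)$. Then
\[
|g(0)|+|\partial_1\cdots\partial_dg(0)|\le c_\theta^d\,\rho^\theta H^{1-\theta},
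\]
where $c_\theta$ depends only on $\theta$.
\end{lem}
\begin{proof}
Let $\mathsf p_j$ be the orthonormal Legendre polynomials, and let $g_\alpha$ be the coefficient of $\prod_l\mathsf p_{\alpha_l}(s_l)$ in $g$. By assumption, $|g_\alpha|\le\rho$. The Taylor coefficient of $s^{\alpha'}$ is at most $H2^{-|\alpha'|}$ in modulus. The integral $\int_{-1}^1s^{j'}\mathsf p_j(s)\,ds$ vanishes for $j'<j$ and has modulus at most $\sqrt2$ otherwise. Hence, $|g_\alpha|\le8^{d/2}2^{-|\alpha|}H$, and so
\[
|g_\alpha|\le8^{d/2}\,2^{-(1-\theta)|\alpha|}\rho^\theta H^{1-\theta}.
\]
On $[-1,1]$ we have $|\mathsf p_j|,|\mathsf p_j'|\le(j+1)^3$. The Legendre series can therefore be summed and differentiated term by term, which gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{recover}}

Since $\theta\in(0,1)$ is arbitrary, it suffices to obtain the exponent $\theta^3$. Fix $\bi$ and an index $j$, and let $h(z)$ be one of the scalar functions
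\begin{align*}
\text{(B)}\quad&\xi^\top\e^{Az_k}N_{i_k}\cdots N_{i_1}\e^{Az_0}Be_j,\\
\text{(X)}\quad&\xi^\top\e^{Az_k}N_{i_k}\cdots N_{i_1}\e^{Az_0}X_0e_j,\\
\text{(C)}\quad&e_j^\top C\e^{Az_0}N_{i_1}\cdots N_{i_k}\e^{Az_k}x .
\end{align*}
In cases (B) and (C), put $\mathcal J=\{0,\dots,k\}$ and $\omega(\tau)=\tau_0^{1/2}w(\tau)$. In case (X), put $\mathcal J=\{1,\dots,k\}$ and $\omega=w$. Let $d=|\mathcal J|$. We write $\rho$ for $\rho_-(\xi)$ in cases (B) and (X), and for $\rho_+(x)$ in case (C). We first show that
\begin{equation}\label{point}
\omega(\tau)|h(\tau)|\le c^{k+1}(k+1)^{k/2}\rho^{\theta^2}\qquad\text{for all }\tau\in(0,\infty)^{k+1}.
\end{equation}
If $d=0$, this is clear from $|h(\tau)|\le\min\{\rho,M^2\}$. So let $d\ge1$.

\emph{Step 1: pulses.} Set $\nu=\frac18\sin(\vartheta/2)$ and
\[
t_l=\tau_l+\dots+\tau_k,\qquad d_0=\nu\tau_0,\qquad d_l=\nu\min\{\tau_{l-1},\tau_l\}\quad(l\ge1).
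\]
The intervals $[t_l-d_l,t_l+d_l]$, $0\le l\le k$, are pairwise disjoint and lie in $(0,2t_0)$. Given real polynomials $f_l$ of norm one in $L^2(-1,1)$, let $\varphi_l(t)=d_l^{-1/2}f_l((t-t_l)/d_l)$ on the $l$th interval and $\varphi_l=0$ elsewhere. These functions are orthonormal. Define an entire function $F$ of $\zeta=(\zeta_l)_{l\in\mathcal J}$ as follows.
\begin{itemize}
\item[(B)] $F(\zeta)=\xi^\top x(2t_0)$ for $v_0=0$ and $u(t)=\sum_{l=0}^k\zeta_l\varphi_l(2t_0-t)e_{i_l}$, where $i_0=j$.
\item[(X)] $F(\zeta)=\xi^\top x(t_0)$ for $v_0=e_j$ and $u(t)=\sum_{l=1}^k\zeta_l\varphi_l(t_0-t)e_{i_l}$.
\item[(C)] $F(\zeta)=\zeta_0\int\varphi_0(t)\,e_j^\top C\Phi_u(t)x\,dt$ for $u(t)=\sum_{l=1}^k\zeta_l\varphi_l(t)e_{i_l}$.
\end{itemize}
By \eqref{energy} and \eqref{bounded} with $\gamma=\gamma_0$, we have $|F(\zeta)|\le c\exp\{c\|\zeta\|_2^2\}$ on $\C^d$. By the definition of $\rho$, we have $|F(\zeta)|\le\rho$ for real $\zeta$ with $\|\zeta\|_2\le a:=\min\{1,R/2\}$.

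\emph{Step 2: the multilinear coefficient.} Let $F_d$ be the homogeneous part of $F$ of degree $d$. For a real unit vector $\zeta$, apply Lemma \ref{circles} to $s\mapsto F(s\zeta)$ and then Cauchy's estimate. This gives $|F_d(\zeta)|\le c^{k+1}\rho^\theta$.

Let $\Gamma$ be the coefficient of $\prod_{l\in\mathcal J}\zeta_l$ in $F$. This is the only monomial of degree $d$ that is odd in every variable. Hence, $\Gamma$ is the average of $F_d(\zeta)\prod_l\zeta_l$ over $\zeta\in\{-1,1\}^d$. Since $d^{d/2}\le2^k(k+1)^{k/2}$, we obtain
\begin{equation}\label{Gamma}
|\Gamma|\le c^{k+1}(k+1)^{k/2}\rho^\theta .
\end{equation}

\emph{Step 3: point values.} In the Peano--Baker series of the solution, $\Gamma$ collects the terms in which each pulse occurs exactly once. The supports of the pulses determine their order. Therefore,
\[
\Gamma=\nu^{d/2}\int_{[-1,1]^d}\omega(\tau)\,h(z(s))\prod_{l\in\mathcal J}f_l(s_l)\,ds,\qquad z_l(s)=\tau_l+d_ls_l-d_{l+1}s_{l+1},
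\]
where terms $d_ls_l$ with $l\notin\mathcal J$ are omitted. If $|s_l|\le2$ for all $l$, then $|z_l-\tau_l|\le4\nu\tau_l$. So $z_l\in S_{\vartheta/2}$ and $\frac12\le|z_l|/\tau_l\le2$, and Lemma \ref{size} gives $\omega(\tau)|h(z(s))|\le c^{k+1}$. Now \eqref{point} follows from \eqref{Gamma} and Lemma \ref{legendre}.

\emph{Step 4: derivatives.} Consider
\[
g(s)=\omega(\tau)\,h\big((1+\nu s_0)\tau_0,\dots,(1+\nu s_k)\tau_k\big).
\]
By Lemma \ref{size}, $|g|\le c^{k+1}$ on the polydisc of radius two in $\C^{k+1}$. By \eqref{point}, $|g|\le c^{k+1}(k+1)^{k/2}\rho^{\theta^2}$ on $[-1,1]^{k+1}$. Lemma \ref{legendre} therefore yields
\[
|\partial_0\cdots\partial_kg(0)|\le c^{k+1}(k+1)^{k/2}\rho^{\theta^3}.
\]
This derivative is $(-\nu)^{k+1}$ times the entry of $K_\bi(\tau)^\top\xi$ or $L_\bi(\tau)x$ that corresponds to $h$. The three cases cover all entries. \qed

\section{Proof of Proposition \ref{schatten}}\label{appB}

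Define $\mathcal H:L^2(\pi)\to\R^n$ by $\mathcal H\varphi=Q^{1/2}\int\kappa\varphi\,d\pi$, with the Euclidean norm on $\R^n$. By \eqref{cov}, $\mathcal H\mathcal H^*=Q^{1/2}PQ^{1/2}$, so $\mathcal H$ has the singular values $\sigma_j$. For $0<\varepsilon\le1$, the sum of the $\varepsilon$th powers of the singular values is a subadditive function of the operator \citep{mccarthy}. It thus suffices to expand $\mathcal H$ into rank one operators whose norms have a bounded sum of $\varepsilon$th powers.

Let $\nu$ be as in Appendix \ref{appA}. For fixed $(\bi,j)$, divide $(0,\infty)^{k+1}$ into the boxes $\prod_l[\bar\tau_l,(1+\nu)\bar\tau_l)$, where each $\bar\tau_l$ is an integer power of $1+\nu$. On a box, write $\tau_l=(1+\nu s_l)\bar\tau_l$ with $s_l\in[0,1)$. Then $\kappa=\chi(\tau)g(s)$, where $\chi$ is a positive scalar and
\[
g(s)=\psi(\tau_k)N_{i_k}\cdots N_{i_1}\psi(\tau_0)[B,X_0]e_j
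\]
is entire in $s$. Since $\eta\le\delta/2$, Lemma \ref{size} gives
\[
\sup_{\text{box}}\chi\cdot\sup_{|s_l|\le2}\|g(s)\|\le c(c/\gamma)^k\Lambda(\bar\tau)^{-\delta/2}.
\]
Insert the Taylor series $g(s)=\sum_\alpha g_\alpha s^\alpha$. This writes $\mathcal H$ as a sum of the operators $\varphi\mapsto Q^{1/2}g_\alpha\int_{\text{box}}\chi s^\alpha\varphi\,d\pi$. By Cauchy's estimate, \eqref{bounded} and the fact that $\pi$ is a probability measure, their norms are at most $c(c/\gamma)^k\Lambda(\bar\tau)^{-\delta/2}2^{-|\alpha|}$. The sum of the $\varepsilon$th powers of these bounds over $\bi$, $j$, $\bar\tau$ and $\alpha$ is at most
\[
c\sum_{k\ge0}m^k(c/\gamma)^{k\varepsilon}\Big(\frac1{1-2^{-\varepsilon}}\sum_{l\in\mathbb Z}(1+\nu)^{-|l|\delta\varepsilon/2}\Big)^{k+1}.
\]
This is bounded uniformly in $\gamma\ge\gamma_1$ once $\gamma_1$ is large enough. In particular, the expansion converges in the operator norm. \qed

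\section{Proof of Proposition \ref{heat}}\label{appC}

In this proof, $c$ and $\omega\in(0,1)$ are absolute constants, and $\omega$ may be decreased finitely many times.

\emph{Step 1: one-dimensional kernels.} The matrix $-A_1$ has the eigenvalues $\mu_j=4h^{-2}\sin^2(\phi_j/2)$, where $\phi_j=(2j-1)\pi/(2n_0+1)$. They are at least one and are comparable to $j^2$, uniformly in $n_0$. The orthonormal eigenvectors are $2(2n_0+1)^{-1/2}(\sin(i\phi_j))_{i=1}^{n_0}$. In this basis, the coordinates of $\mathsf l$, $\mathsf b$ and $\mathsf o$ satisfy
\[
\mathsf l_j^2=\frac{4(n_0+1)}{2n_0+1}\cos^2(\phi_j/2)\le4,\qquad|\mathsf b_j|\le cj,\qquad|\mathsf o_j|=|\mathsf b_j|/\mu_j\le c/j .
\]
On $S_{\pi/4}$, the functions $\mathsf o^\top\e^{A_1z}\mathsf b$, $\mathsf o^\top\e^{A_1z}\mathsf l$ and $\mathsf l^\top\e^{A_1z}\mathsf l$ are therefore bounded by $c|z|^{-1/2}\e^{-\omega\re z}$.

For $g(z)=\mathsf l^\top\e^{A_1z}\mathsf b$, the same computation gives only $c|z|^{-1}\e^{-\omega\re z}$. However, a corner entry of the resolvent of a tridiagonal matrix is a constant divided by the characteristic polynomial. As $\mathsf l^\top(-A_1)^{-1}\mathsf b=\mathsf l^\top\mathsf o=1$, the Laplace transform of $g$ is $\prod_j\mu_j/(s+\mu_j)$. So $g$ is a convolution of exponential probability densities, and $0\le g(t)\le\mu_1\le c$ for $t>0$. Apply Lemma \ref{circles} to $g(t+\cdot)$ with $t=|z|$, $a=t/8$ and $T=4$. This yields $|g(z)|\le c|z|^{-1/2}\e^{-\omega\re z}$ on $S_{1/12}$. On that sector, both $\mathsf o^\top\e^{A_1z}\mathsf o$ and $\mathsf l^\top\e^{A_1z}\mathsf o=\int_0^\infty g(z+t)\,dt$ are then bounded by $c\,\e^{-\omega\re z}$.

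\emph{Step 2: the seminorm.} Let $U=\mathsf l\otimes I$, so that $N_1=UU^\top$, and let $G=[C^\top,U]^\top$. We have $\e^{Az}=\e^{A_1z}\otimes\e^{A_2z}$ and $\|\e^{A_2z}\|_2\le1$. Step 1, followed by Cauchy's estimate in the case of $X_0$, shows that
\[
\|G\e^{Az}[B,U]\|_2\le c|z|^{-1/2}\e^{-\omega\re z},\qquad\|GA\e^{Az}X_0\|_2\le c|z|^{-1}\e^{-\omega\re z}
\]
on $S:=S_{1/24}$. Define
\[
\|x\|=\sup_{z'\in S}|z'|^{1/4}\e^{\omega\re z'}\|G\e^{Az'}x\|_2,
\]
which is finite because $A\le-I$. For $z,z'\in S$ we have $z+z'\in S$ and $|z+z'|\ge\max\{|z|,|z'|\}$. Hence, $\|\e^{Az}\|\le1$ and
\[
\|G\e^{Az}\|+\|\e^{Az}[B,U]\|\le c|z|^{-1/4}\e^{-\omega\re z},\qquad\|A\e^{Az}X_0\|\le c|z|^{-3/4}\e^{-\omega\re z}.
\]
Integrating the last bound gives $\|X_0\|\le c$. Since $U^\top$ is a block of $G$, we also get $\|\e^{Az}N_1\e^{Az'}\|\le c|zz'|^{-1/4}$. These estimates imply \eqref{pa}--\eqref{pc} with $\delta=\frac14$.

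\emph{Step 3: mean square stability.} If \eqref{ms} holds, there is $X>0$ with $AX+XA+\gamma^{-2}N_1XN_1<0$ \citep{damm}. Then $X>\gamma^{-2}\int_0^\infty\e^{At}N_1XN_1\e^{At}dt$. Let $\mathsf v$ be an eigenvector of $-A_2$ for its smallest eigenvalue $\mu\le\pi^2$. We have
\[
N_1\e^{At}(\mathsf l\otimes\mathsf v)=\e^{-\mu t}\big(\mathsf l^\top\e^{A_1t}\mathsf l\big)\,\mathsf l\otimes\mathsf v,
\]
and $\mathsf l_j^2\ge1$ for $j\le n_0/2$. Testing the inequality for $X$ with $\mathsf l\otimes\mathsf v$ gives
\[
\gamma^2>\sum_{j,j'\le n_0/2}\frac1{\mu_j+\mu_{j'}+2\mu}\ge c_0\log n .
\]
This completes the proof. \qed

\end{document}
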